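# A Short Convergence Proof for an Implicit Iteration Scheme with Perturbed Mapping for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Schaible and Yao proved that an implicit scheme with a perturbed mapping converges weakly to a common solution, assumed to exist, of a monotone equilibrium problem and finitely many nonexpansive fixed point problems in a Hilbert space. We give a short self-contained proof of their theorem. Both halves of an iteration satisfy the same inequality, and convergence follows from it without resolvent theory or the demiclosedness principle. Under their conditions on the bifunction and the parameters, the proof also shows that their hypothesis $\|x_n-x_{n-1}\|\to0$ holds automatically. Of the perturbed mapping it uses only Lipschitz continuity.

**Keywords** Implicit iteration scheme · Perturbed mapping · Equilibrium problem · Nonexpansive mapping · Weak convergence

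## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A bifunction $\Phi:C\times C\to\mathbb R$ defines an equilibrium problem, whose solution set is

$$EP(\Phi)=\{x\in C:\ \Phi(x,y)\ge0\ \text{ for all }y\in C\}.$$

The usual assumptions on $\Phi$, going back to Blum and Oettli [1], are that for all $x,y,z\in C$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

We call $T$ nonexpansive if it is $1$-Lipschitzian, and write $\operatorname{Fix}(T)$ for its fixed point set. A finite family $T_1,\dots,T_N$ is always extended periodically by $T_{n+N}=T_n$. A mapping $F$ is $\eta$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

The scheme studied here descends from an implicit iteration of Xu and Ori.

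**Theorem 1.1** [2] *Suppose that the nonexpansive mappings $T_1,\dots,T_N:C\to C$ have a common fixed point, and that $\alpha_n\in(0,1)$ tends to $0$. If $\{x_n\}\subset C$ satisfies $x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n$, then it converges weakly to a common fixed point.*

Zeng and Yao [3] added a perturbation term to this iteration. Ceng, Schaible and Yao [4], following Takahashi and Takahashi [5], then inserted an equilibrium step. Starting from $x_0\in H$, their scheme determines $u_{n-1}\in C$ and $x_n\in H$, for $n\ge1$, by

$$\Phi(u_{n-1},y)+\frac1{r_n}\langle y-u_{n-1},u_{n-1}-x_{n-1}\rangle\ge0,\quad\forall y\in C,\tag{1}$$

$$x_n=\alpha_nu_{n-1}+(1-\alpha_n)\,[T_nx_n-\lambda_n\mu F(T_nx_n)].\tag{2}$$

Their main result reads as follows.

**Theorem 1.2** [4, Theorem 2.1] *Suppose that $\Phi$ satisfies (A1)–(A4), that $T_1,\dots,T_N:H\to H$ are nonexpansive, and that*

$$\Gamma:=EP(\Phi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)\neq\emptyset .$$

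*Suppose that $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$ and $0<\mu<2\eta/\kappa^2$. Take $\lambda_n\in[0,1)$ with $\sum\lambda_n<\infty$, $r_n>0$ with $\liminf r_n>0$, and $\alpha_n\in[\alpha,\beta]\subset(0,1)$. If the iterates (1)–(2) satisfy $\|x_n-x_{n-1}\|\to0$, then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Gamma$.*

The proof in [4] treats the two kinds of constraint separately. It draws on a contraction estimate for the perturbed mapping, the properties of the resolvent of $\Phi$, a lemma on numerical sequences, the demiclosedness principle and Opial's property.

The closest other work is the general theory of proximal methods. Combettes and Hirstoaga [6] treat systems of equilibrium problems, and Combettes [7] treats compositions of averaged operators with summable errors. Ariza-Ruiz, López-Acedo and Nicolae [8] treat inexact cyclic iterations of firmly nonexpansive mappings. To approach Theorem 1.2 in this way, one first rewrites (1) and (2) in terms of resolvents. One then bounds the iterates, so that the perturbations become summable, and finally invokes a general convergence theorem with its own proof.

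In this paper we show that (1) and (2) are two instances of a single inequality, (6) below, and we argue from that inequality alone. Testing it at a solution gives all the estimates. Passing to the limit in it verifies all $N+1$ constraints by one argument. No resolvent is introduced, no preliminary bound on the iterates is needed, and none of the auxiliary results of [4] is quoted. We know of no shorter complete proof.

The individual ideas are classical. Fixed point problems are cast as equilibrium problems in [1], and the implicit step of Theorem 1.1 is known to be a proximal step (see, e.g., [9]). The plan of the proof is the one used for the proximal point algorithm by Rockafellar [10] and, for a single bifunction, in [11, 12]. The segment argument in Step 2 is due to Minty [13], in the form given in [1], and Step 3 is Opial's argument [14]. Our contribution is their arrangement into one direct proof for the scheme (1)–(2).

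We use two textbook facts about weak convergence in $H$, which is denoted by $\rightharpoonup$. First, a bounded sequence has a weak cluster point (a weak limit of a subsequence), and converges weakly if it has only one. Second, closed convex sets are weakly closed.

**Definition 1.1** A mapping $T:H\to H$ is *semicompact* if every bounded sequence $\{y_j\}$ with $y_j-Ty_j\to0$ has a norm convergent subsequence.

**Lemma 1.1** *If $T:H\to H$ is nonexpansive, then $\Psi_T(x,y):=\langle x-Tx,y-x\rangle$ satisfies (A1)–(A4) on $H\times H$, and $EP(\Psi_T)=\operatorname{Fix}(T)$.*

*Proof* The function $\Psi_T$ is continuous, affine in $y$ and zero on the diagonal, and

$$\Psi_T(x,y)+\Psi_T(y,x)=\langle Tx-Ty,x-y\rangle-\|x-y\|^2\le0 .$$

Every fixed point lies in $EP(\Psi_T)$. The converse follows from $\Psi_T(x,Tx)=-\|x-Tx\|^2$. □

## 2 Convergence Theorem

The following statement contains Theorem 1.2, whose hypotheses give $\limsup\alpha_n\le\beta<1$ and $\sum\lambda_n/\alpha_n\le\alpha^{-1}\sum\lambda_n<\infty$.

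**Theorem 2.1** *Suppose that $\Phi$ satisfies (A1)–(A4), that $T_1,\dots,T_N:H\to H$ are nonexpansive, and that $\Gamma=EP(\Phi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)$ is nonempty. Let $F:H\to H$ be $\kappa$-Lipschitzian, and let $\mu>0$, $\lambda_n\ge0$, $r_n>0$ and $\alpha_n\in(0,1)$ satisfy*

$$\liminf_{n\to\infty}r_n>0,\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\sum_{n=1}^\infty\frac{\lambda_n}{\alpha_n}<\infty.\tag{3}$$

*Then any sequences $\{x_n\}\subset H$ and $\{u_n\}\subset C$ satisfying (1)–(2) converge weakly to the same point of $\Gamma$. Moreover, $\|x_n-x_{n-1}\|\to0$.*

*Proof* With $c_n=(1-\alpha_n)/\alpha_n$, equation (2) becomes

$$u_{n-1}-x_n-c_n\lambda_n\mu F(T_nx_n)=c_n(x_n-T_nx_n).\tag{4}$$

List the iterates in the order in which they are computed, so that $z_{2n}=x_n$ and $z_{2n+1}=u_n$. For $k\ge1$, put

$$(C_k,\Phi_k,s_k,e_k)=\begin{cases}(C,\ \Phi,\ r_n,\ 0),&k=2n-1,\\[2pt] (H,\ \Psi_{T_n},\ c_n,\ c_n\lambda_n\mu F(T_nx_n)),&k=2n,\end{cases}\tag{5}$$

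and $v_k=z_{k-1}-z_k-e_k$. By Lemma 1.1, the bifunctions $\Phi_k$ satisfy (A1)–(A4) and $\Gamma=\bigcap_kEP(\Phi_k)$. They repeat with period $2N$. Also $z_k\in C_k$, and $\inf_ks_k>0$ by (3).

Both (1) and (4) give $s_k\Phi_k(z_k,y)\ge\langle v_k,y-z_k\rangle$ for $y\in C_k$. Hence, by (A2),

$$s_k\Phi_k(y,z_k)\le\langle v_k,z_k-y\rangle,\quad\forall y\in C_k.\tag{6}$$

*Step 1: $\|z_k-q\|$ converges for every $q\in\Gamma$, and $v_k\to0$, $z_k-z_{k-1}\to0$.*

For $y=q$, the left side of (6) is nonnegative. Therefore

$$\|z_k-q\|^2+\|v_k\|^2\le\|z_k-q+v_k\|^2\le\big(\|z_{k-1}-q\|+\|e_k\|\big)^2.\tag{7}$$

Put $a_k=1+\|z_k-q\|$. Since $\|F(T_nx_n)\|\le\|F(q)\|+\kappa\|x_n-q\|$, we have $\|e_k\|\le\varepsilon_ka_k$ for the summable sequence

$$\varepsilon_{2n-1}=0,\qquad\varepsilon_{2n}=\mu(\|F(q)\|+\kappa)\lambda_n/\alpha_n .$$

Thus (7) gives $(1-\varepsilon_k)a_k\le a_{k-1}$. Choose $m$ with $\varepsilon_k<1$ for $k\ge m$. Then $a_k\prod_{j=m}^k(1-\varepsilon_j)$ is positive and nonincreasing, and the product has a positive limit. So $a_k$ converges, and $\sum\|e_k\|<\infty$. Now (7) gives $v_k\to0$, whence $z_{k-1}-z_k=v_k+e_k\to0$.

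*Step 2: every weak cluster point $p$ of the bounded sequence $\{z_k\}$ lies in $\Gamma$.*

Let $z_{k_j}\rightharpoonup p$ with $k_j\to\infty$, and fix $i\in\{1,\dots,2N\}$. Since $z_k-z_{k-1}\to0$, increasing each $k_j$ by less than $2N$ does not change the weak limit. So we may assume $k_j\equiv i\pmod{2N}$.

For $y\in C_i$ and $\delta>0$, the set $\{z\in C_i:\Phi_i(y,z)\le\delta\}$ is closed and convex by (A4). By (6) and Step 1 it contains $z_{k_j}$ for large $j$, so it contains $p$. Hence $p\in C_i$ and $\Phi_i(y,p)\le0$ for all $y\in C_i$.

Apply this to $y_t=ty+(1-t)p$, where $y\in C_i$ and $0<t<1$. By (A1) and (A4),

$$0=\Phi_i(y_t,y_t)\le t\,\Phi_i(y_t,y)+(1-t)\,\Phi_i(y_t,p)\le t\,\Phi_i(y_t,y).$$

Dividing by $t$ and using (A3), we get $\Phi_i(p,y)\ge0$. Thus $p\in EP(\Phi_i)$ for every $i$.

*Step 3: there is only one weak cluster point.*

If $p$ and $p'$ are weak cluster points, then by Steps 1 and 2 the sequence

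$$2\langle z_k,p-p'\rangle=\|z_k-p'\|^2-\|z_k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Its limit equals both $2\langle p,p-p'\rangle$ and $2\langle p',p-p'\rangle$, so $p=p'$.

Hence $\{z_k\}$, and with it $\{x_n\}$ and $\{u_n\}$, converges weakly to a point of $\Gamma$. Finally, $x_n-x_{n-1}=z_{2n}-z_{2n-2}\to0$ by Step 1. □

**Remark 2.1** The existence of the iterates is a separate question, settled in [4] among the preliminaries, and the proof above applies to any solution of (1)–(2). Under (A1)–(A4), inequality (1) has exactly one solution $u_{n-1}\in C$ for each $x_{n-1}\in H$ and $r_n>0$ [1, 6]. Under the hypotheses of Theorem 1.2, $I-\lambda_n\mu F$ is nonexpansive, so (2) has exactly one solution by the contraction principle. We make no existence claim under the weaker hypotheses of Theorem 2.1.

The strong convergence results [4, Theorems 2.2 and 2.3] follow in a few lines. We keep the notation of the preceding proof and let $p\in\Gamma$ be the weak limit. Since $\|z_k-p\|$ converges, strong convergence of both sequences follows once $\liminf\|x_n-p\|=0$.

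**Theorem 2.2** *In the setting of Theorem 2.1, if some $T_i$ is semicompact, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point of $\Gamma$.*

*Proof* By (4), $x_n-T_nx_n=v_{2n}/s_{2n}\to0$. So $\{x_{i+jN}\}_{j\ge0}$ has a norm convergent subsequence, and its limit must be $p$. □

**Theorem 2.3** *In the setting of Theorem 2.1, $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point of $\Gamma$ if and only if $\liminf_{n\to\infty}d(x_n,\Gamma)=0$.*

*Proof* Necessity is clear. For the converse, put $\rho_n=\sum_{k>2n}\|e_k\|$, which tends to $0$. For $q\in\Gamma$ and $k\ge2n$, (7) gives $\|z_k-q\|\le\|x_n-q\|+\rho_n$. Closed balls are weakly closed, so $\|p-q\|$ obeys the same bound. The triangle inequality and an infimum over $q$ yield

$$\|x_n-p\|\le2\,d(x_n,\Gamma)+\rho_n .$$

Hence $\liminf\|x_n-p\|=0$. □

Two consequences relate these results to the theorems of Section 1.

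**Corollary 2.1** *Theorem 1.2 remains true when the hypothesis $\|x_n-x_{n-1}\|\to0$ is deleted.*

*Proof* The remaining hypotheses imply those of Theorem 2.1. □

**Corollary 2.2** *Theorem 1.1 remains true when $\alpha_n\to0$ is weakened to $\limsup\alpha_n<1$.*

*Proof* Let $P_C$ be the metric projection onto $C$. The mappings $T_iP_C:H\to H$ are nonexpansive, agree with $T_i$ on $C$, and have the same fixed points as $T_i$. Apply Theorem 2.1 to them with $\Phi=0$ on $H\times H$, $F=0$, $\mu=r_n=1$, $\lambda_n=0$ and $u_n=x_n$. □
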